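# Speed limits due to imperfect sensing in the maneuvering of displacement-consensus-based formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A displacement-consensus-based formation can be made to travel by adding motion parameters to the weights of its Laplacian. The known guarantees need a small speed $\kappa$ and perfect sensors. For fixed nominal weights, we study how far both requirements can be relaxed together. At rest, stability survives all scale and alignment errors of relative size below one. We first prove that with real motion parameters, or complex ones in the plane, this margin is at most $F/\kappa$, where $F$ is the largest constant term of the controller. We then match the rate. For every planar shape with distinct positions on a 2-connected graph, complex parameters reach every speed, and the best margin is $(\rho+o(1))/\kappa$ as $\kappa\to\infty$, with an explicit geometric constant $\rho$. Real parameters attain the order $1/\kappa$ for generic shapes in $\mathbb R^m$ on $(m+1)$-connected graphs. Finally, general matrix parameters keep a constant margin at all high speeds on any connected graph, provided that $m\ge2$ and the heading is parallel to no edge.

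## I. Introduction

A team of robots can hold a geometric shape by regulating quantities measured between neighbors [2]. When neighbors disagree about those quantities, the team typically settles at a distorted shape and keeps moving. This happens with mismatched distances [3] and with mismatched compasses [4]. The same mechanism is useful when the disagreements are designed, since they then produce prescribed collective motions [5], [6].

García de Marina [1] developed both aspects for displacement-consensus-based control. His first theorem translates the formation by modifying the Laplacian's weights, for perfect sensors and a small enough speed. His second describes the distortion and drift caused by nearly perfect sensors on a tree, with no motion commanded. Here we ask how inaccurate the sensors of a *traveling* formation may be when the motion parameters are chosen as well as possible.

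The paper makes two main contributions. The first is an obstruction. For real parameters, and for the planar scaled rotations proposed in [1], the product of speed and tolerable sensor error is bounded, however large the parameters are (Theorem 1). The second is a set of constructions that show how sharp the obstruction is. In the plane, for 2-connected graphs and distinct positions, we find the exact high-speed limit of the optimal product (Theorem 2). In the same setting every speed can be reached, which fails on some trees (Propositions 1 and 2). Real parameters attain the optimal order for generic shapes on $(m+1)$-connected graphs (Theorem 3). Matrices that need not commute with rotations evade the obstruction when the heading is parallel to no edge (Theorem 4).

Among related results, Ahn, Trinh and Lee [7] prove that planar consensus tolerates all misalignments below a right angle, without maneuvering. The recent theory in [8] explains and compensates the motion caused by sensor biases, with the aim of stopping the formation. The maneuvers in [6] assume perfect sensors and a stabilizing gain that dominates the speed. Our constructions borrow the complex Laplacians and stress matrices of [9], [10], and the diagonal stabilization of [11], [12]. The exact constant needs one further ingredient: we must stabilize a complex Laplacian while approximately prescribing one of its left null vectors.

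## II. Preliminaries

### A. Notation

We write $\overline A=A\otimes I_m$, and $\mathbf 1$ for the all-one vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\langle\cdot,\cdot\rangle$ is the real inner product. Transposition never includes conjugation.

A linear map is *positive stable* if all its eigenvalues have positive real part. It is positive stable *modulo* an invariant subspace if the induced map on the quotient is. *Generic* means outside a proper algebraic subset.

### B. Graph theory

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge2$ nodes and neighbor sets $\mathcal N_i$. It has fixed weights $\omega_{ij}=\omega_{ji}>0$ and Laplacian $L$. It is *$k$-connected* if $n>k$ and deleting fewer than $k$ nodes leaves it connected. An $n\times n$ matrix is *compatible* with $\mathcal G$ if its rows sum to zero and its off-diagonal entries vanish outside $\mathcal E$. Symmetry is not required.

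## III. Maneuvering with imperfect sensors

### A. Reference shape and agents' dynamics

The reference shape $p^*$ consists of pairwise distinct points $p_i^*\in\mathbb R^m$. Put $z_{ij}=p_i-p_j$, $z_{ij}^*=p_i^*-p_j^*$, and

$$f=\overline Lp^*,\qquad f_i=\sum_{j\in\mathcal N_i}\omega_{ij}z^*_{ij},\qquad F=\max_i\|f_i\|.$$

The desired velocity is $\kappa e$, with speed $\kappa>0$ and unit heading $e$. As in [1], *motion parameters* are solutions $\mu=(\mu_{ij})$ of

$$\sum_{j\in\mathcal N_i}\mu_{ij}z^*_{ij}=e,\qquad i\in\mathcal V. \tag{1}$$

Also as in [1], agent $i$ measures $D_iz_{ij}$ in place of $z_{ij}$, where $D_i=a_iR_i$ is constant, $a_i>0$ and $R_i\in SO(m)$. The closed loop is

$$\dot p_i=f_i-\sum_{j\in\mathcal N_i}(\omega_{ij}I-\kappa\mu_{ij})D_iz_{ij}. \tag{2}$$

Three classes of parameters appear in [1]. *Real* parameters are scalars. *Complex* parameters, for $m=2$, have the form $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$. *Matrix* parameters are arbitrary elements of $\mathbb R^{m\times m}$.

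The first two classes commute with every $D_i$. For them, define the compatible matrix $K$ by $(Kx)_i=-\sum_j\mu_{ij}(x_i-x_j)$, and let $D=\operatorname{diag}(D_i)$. Then (1) and (2) become

$$\overline Kp^*=-\mathbf 1\otimes e,\qquad \dot p=f-D(\overline L+\kappa\overline K)p. \tag{3}$$

In the complex case we identify $\mathbb R^2$ with $\mathbb C$, regard each $D_i$ as a complex number, and ignore the overlines.

### B. The sensing margin

The formation is *stable* if the linear part of (2) is Hurwitz modulo translations. With perfect sensors, a stable formation converges to the desired shape and velocity.

**Definition 1.** The *sensing margin* $\varepsilon(\mu,\kappa)$ is the supremum of the $\epsilon\in[0,1)$ such that (2) is stable whenever $\max_i\|D_i-I\|\le\epsilon$. Its suprema over real and over complex parameters are $\varepsilon_{\mathbb R}(\kappa)$ and $\varepsilon_{\mathbb C}(\kappa)$. Empty suprema are zero.

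At $\kappa=0$ the margin is one, by the argument of [7]. Along $\dot x=-D\overline Lx$, the function $x^T\overline Lx$ has derivative $-2(\overline Lx)^TD\overline Lx$. If $\|D-I\|<1$, this is negative unless $x$ is a translation.

## IV. A speed limit due to imperfect sensing

Two agents on a line already show the effect. Let $z_{12}^*=\ell>0$, $e=1$, $a_1=1+\epsilon$ and $a_2=1-\epsilon$. Then

$$\dot z_{12}=2\omega_{12}\ell-2(\omega_{12}-\epsilon\kappa/\ell)z_{12},$$

so stability is lost at $\epsilon\kappa=\omega_{12}\ell=F$. Here (1) determines the parameters. Larger graphs leave many of them free, but we will see that this freedom cannot remove the limit.

For planar shapes, define

$$\rho=\min_{c,\lambda\in\mathbb C,\ \operatorname{Re}\lambda\ge0}\ \max_i|f_i-c+\lambda p_i^*|. \tag{4}$$

This is the uniform distance from $f$ to the velocity fields that translate, rotate and contract the shape. Clearly $\rho\le F$. Taking the real inner product of $f-c\mathbf 1+\lambda p^*$ with $p^*$, centered at its centroid, gives

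$$\rho\sum_i|p_i^*|\ \ge\ \sum_{\{i,j\}\in\mathcal E}\omega_{ij}|z_{ij}^*|^2 .$$

Hence $\rho>0$.

**Theorem 1.** *For all real parameters in any dimension, and all complex parameters in the plane,*

$$\varepsilon(\mu,\kappa)\le F/\kappa .$$

*In the plane, both classes also satisfy $\varepsilon(\mu,\kappa)\le\rho/(\kappa-F)$ for $\kappa>F$.*

*Proof.* We first observe that if $\|u-b\|<\|b\|$, then some $aR$ maps $b$ to $u$ and has $\|aR-I\|=\|u-b\|/\|b\|$. Take $a=\|u\|/\|b\|$. Let $R$ rotate the plane of $b$ and $u$ and fix its orthogonal complement, with $R=I$ if they are parallel. On their span, $aR-I$ multiplies all lengths by $\|u-b\|/\|b\|$. On the complement the factor is $|a-1|$, which is no larger.

Put $b_i=\kappa e-f_i$. Whatever the parameters are, (3) gives

$$\big(-D(\overline L+\kappa\overline K)p^*\big)_i=D_ib_i. \tag{5}$$

For the first bound we may assume $\epsilon:=F/\kappa<1$. With $u=(1-\epsilon^2)\kappa e$,

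$$\|u-b_i\|^2-\epsilon^2\|b_i\|^2=(1-\epsilon^2)(\|f_i\|^2-F^2)\le0 .$$

So there are sensors with errors at most $\epsilon$ and $D_ib_i=u$ for every $i$. By (5), the linear part then annihilates $p^*$ modulo translations, and the formation is not stable.

For the second bound we may assume $\rho<\kappa-F$. Let $c,\lambda$ attain (4), and set

$$D_i=1+\frac{f_i-c+\lambda p_i^*}{b_i}.$$

Then $|D_i-1|\le\rho/(\kappa-F)$ and $D_ib_i=\kappa e-c+\lambda p_i^*$. Modulo translations, $p^*$ is an eigenvector with eigenvalue $\lambda$, and $\operatorname{Re}\lambda\ge0$. ∎

**Remark 1.** The sensors in this proof do not depend on $\mu$. They therefore also defeat time-varying real or complex parameters that satisfy (1) at each instant. By contrast, adding $\kappa e$ in open loop to the unmodified controller keeps the margin equal to one. Theorem 1 thus quantifies a cost of the closed-loop velocity discussed in [1, Sec. IV-B].

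**Remark 2.** The same argument bounds the accuracy. For $\alpha\ge1$ and $\kappa>2F$, choose $D_ib_i=\kappa e-f_i/\alpha$. The errors are at most $(1-1/\alpha)F/(\kappa-F)$, and $p_i(t)=\alpha(p_i^*+\kappa et)$ solves (3). Any real or complex design that is stable with these sensors therefore ends up $\alpha$ times too large and $\alpha$ times too fast.

## V. Shape maneuvering at high speed

### A. Separation of time scales

We start with a uniform version of a standard singular perturbation fact [13].

**Lemma 1.** *Let the matrices $A_\theta,B_\theta$ depend continuously on $\theta$ in a compact metric space. Suppose that $A_\theta$ has constant rank and is positive stable modulo its kernel. Let $\Pi_\theta$ project onto that kernel along the image. If the reduced map $\Pi_\theta B_\theta|_{\ker A_\theta}$ is positive stable for every $\theta$, then $hA_\theta+B_\theta$ is positive stable for all large $h$, uniformly in $\theta$.*

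*Proof.* Otherwise there are sequences $h\to\infty$, $\theta\to\theta_0$ and unit vectors $x\to x_0$ with

$$(hA_\theta+B_\theta)x=\lambda x,\qquad \operatorname{Re}\lambda\le0.$$

After division by $h$, we see that $x_0$ is an eigenvector of $A_{\theta_0}$ whose eigenvalue has nonpositive real part. Thus $x_0\in\ker A_{\theta_0}$.

Constant rank makes $\Pi_\theta$ continuous, and $\Pi_\theta B_\theta x=\lambda\Pi_\theta x$. Since $\Pi_\theta x\to x_0$, the numbers $\lambda$ converge to an eigenvalue of the reduced map at $\theta_0$. This is a contradiction. ∎

The argument of Fisher and Fuller [11] and Ballantine [12] now takes the following robust form.

**Lemma 2.** *Let $M$ be a real or complex matrix with nonzero leading principal minors, and let $0\le\epsilon<1$. There is an invertible diagonal $H$ over the same field such that $DHM$ is positive stable for all complex diagonal $D$ with $\|D-I\|\le\epsilon$.*

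*Proof.* In order one, take $H=1/M$. Inductively, let $H'$ work for the block $M'$ obtained by deleting the last row and column, and put $s=\det M/\det M'$. Apply Lemma 1 to

$$A_D=D\operatorname{diag}(H',0)M,\qquad B_D=D\operatorname{diag}(0,1/s)M.$$

The reduced map is multiplication by the last entry of $D$. Hence $H=\operatorname{diag}(hH',1/s)$ works for large $h$. ∎

### B. Motion parameters from stresses

To treat the real and complex classes together, let $(\mathbb K,d)$ be $(\mathbb R,m)$ or $(\mathbb C,1)$. Let $P\in\mathbb K^{n\times d}$ have rows $p_i^{*T}$, and let $\mathcal A$ be the span of $\mathbf 1$ and the columns of $P$. We work in one of two settings:

- **(C)** The parameters are complex and $\mathcal G$ is 2-connected.
- **(R)** The parameters are real, $\mathcal G$ is $(m+1)$-connected, and $p^*$ is generic.

In both, $\dim\mathcal A=d+1$ and (1) has a solution. We fix one and call its matrix $K_0$.

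A *stress* is a compatible matrix $S$ over $\mathbb K$ with $SP=0$. Adding a stress to $K_0$ preserves (1). We call $S$ *nondegenerate* if all its principal minors of order at most $n-d-1$ are nonzero, and *attracting* if it is positive stable modulo $\mathcal A$.

An attracting stress has a semisimple zero eigenvalue with eigenspace $\mathcal A$. It therefore has a unique *readout* $\Sigma\in\mathbb K^{n\times d}$, defined by

$$\Sigma^TS=0,\qquad \Sigma^T\mathbf 1=0,\qquad \Sigma^TP=I .$$

The next lemma is a version of the rank results in [9], [10]. In setting (C) it needs only distinct positions.

**Lemma 3.** *In both settings there is a nondegenerate stress.*

*Proof.* Stresses form a linear space on which each minor is a polynomial. It suffices to find, for each $\mathcal R\subset\mathcal V$ with $|\mathcal R|\ge d+1$, one stress whose principal submatrix on $\mathcal V\setminus\mathcal R$ is invertible.

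In (C), 2-connectivity places any node outside $\mathcal R$ on a path with distinct ends in $\mathcal R$ and interior outside $\mathcal R$. Give each interior node $i$, with path neighbors $j$ and $l$, the row

$$(Sx)_i=\frac{x_i-x_j}{p_i^*-p_j^*}-\frac{x_l-x_i}{p_l^*-p_i^*}.$$

If these expressions vanish, then $x$ is a complex affine function of $p^*$ along the path. If $x$ also vanishes at both ends, it vanishes on the whole path. Add the path to $\mathcal R$ and repeat until all nodes are covered. The resulting submatrix has trivial kernel.

In (R), we use a theorem of Linial, Lovász and Wigderson [14]. Given any $m+1$ nodes of an $(m+1)$-connected graph, there is a configuration in general position in $\mathbb R^m$ in which every other node is a convex combination of its neighbors. Choose the $m+1$ nodes in $\mathcal R$, and use the convex combinations as rows of a stress of that configuration.

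Suppose the submatrix had a nonzero null vector. Among the nodes where its modulus is largest, each would be a convex combination of the others. This is impossible for an extreme point of that set, so the minor is nonzero.

In general position, $m$ chosen off-diagonal entries of each row of a stress are rational functions of $P$ and of the remaining, free, off-diagonal entries. The minor is thus a nonzero rational function of these variables. For generic $P$ it is nonzero for some stress. ∎

At high speed, the margin that a stress provides can be estimated from its readout.

**Lemma 4.** *Let $S$ be attracting, and let $\sigma_i^T$ be the rows of its readout. Let $\gamma>0$, and suppose that the map*

$$X\mapsto\sum_i(Xf_i-E_iXe)\sigma_i^T \tag{6}$$

*on $\mathbb K^{d\times d}$ is positive stable for all $E_i\in\mathbb K^{d\times d}$ with $\|E_i\|\le\gamma$. Then one fixed choice of parameters over $\mathbb K$ satisfies $\varepsilon(\mu,\kappa)\ge\gamma/\kappa$ for all large $\kappa$.*

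*Proof.* Take $K=K_0+hS$ and work modulo translations. The matrix $K$ annihilates $\mathcal A$ there, and $K/h\to S$. For large $h$ it is therefore positive stable modulo $\mathcal A$. Its projection onto the kernel along the image is $x\mapsto P\Sigma_h^Tx$, with $\Sigma_h\to\Sigma$. By compactness, we can fix $h$ so that the hypothesis also holds for $\Sigma_h$.

Write $D=I+E/\kappa$, where $E=\operatorname{diag}(E_i)$. Then

$$D(\overline L+\kappa\overline K)=\kappa\overline K+(\overline L+E\overline K+sE\overline L),\qquad s=1/\kappa .$$

The kernel of $\overline K$ consists of the configurations $x_i=Xp_i^*$. For these, $(\overline Lx)_i=Xf_i$ and $(\overline Kx)_i=-Xe$. At $s=0$ the reduced map is thus (6), with $\Sigma_h$ in place of $\Sigma$. It remains positive stable for $s$ in some interval $[0,s_0]$. Apply Lemma 1 with $\theta=(E,s)$ and large parameter $\kappa$. ∎

We can design the readout on a few agents and let the others act as fast relays.

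**Lemma 5.** *Let $S$ be nondegenerate, let $C\subseteq\mathcal V$ have at least $d+2$ nodes, and put $O=\mathcal V\setminus C$. Then*

$$T=S_{CC}-S_{CO}S_{OO}^{-1}S_{OC}$$

*is a nondegenerate stress of the points of $C$ on the complete graph. Suppose $HT$ is attracting for some diagonal $H$. Then its readout, padded with zeros, is a limit of readouts of attracting stresses of $\mathcal G$.*

*Proof.* The first claim holds because $Tx_C=0$ for $x\in\mathcal A$, and the principal minor of $T$ on a set $U$ is $\det S_{U\cup O,U\cup O}/\det S_{OO}$.

For the second we may assume $O\neq\emptyset$. Choose $H_O$ by Lemma 2 so that $H_OS_{OO}$ is positive stable. Put $A=\operatorname{diag}(H_O,0)S$ and $B=\operatorname{diag}(0,H)S$. Restriction to $C$ identifies $\ker A$ with $\mathbb K^C$, and the reduced map with $HT$. By Lemma 1, applied modulo $\mathcal A$, the stress $hA+B$ is attracting for large $h$.

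Each left null vector $y^T$ of $HT$ extends to one of $hA+B$ through the entries $-h^{-1}y^THS_{CO}(H_OS_{OO})^{-1}$ on $O$. These tend to zero. The left kernels therefore converge, and so do the readouts, which are selected from them by a nonsingular linear system. ∎

### C. The exact constant in the plane

The next lemma rests on a count. Five agents have three eigenvalues to stabilize. Two generic complex numbers can be rotated together into the right half-plane, and we will make the third small with a phase of our choice. Five is also the number of agents that Helly's theorem extracts from (4).

**Lemma 6.** *Let $T$ be a nondegenerate complex stress of $k\in\{3,4,5\}$ distinct points $p\in\mathbb C^k$. The readouts of the attracting stresses $HT$, with $H$ diagonal, are dense in*

$$\{\sigma\in\mathbb C^k:\ \sigma^T\mathbf 1=0,\ \sigma^Tp=1\}.$$

*Proof.* The rank of $T$ is $k-2$, and any $k-2$ rows are independent. Hence any $k-2$ entries serve as coordinates on $\operatorname{Im}T$, and a nonzero left null vector has at most one zero entry. Since the left kernel is two-dimensional, some left null vector has no zero entry. After scaling the rows by it, the left kernel is spanned by $\mathbf 1$ and a vector $q$ with distinct entries.

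*Step 1: factoring the target.* By density, we may assume that the target $\sigma$ has no zero entry and that $\sigma^Tq\ne0$. The function

$$\zeta\mapsto\sum_i\frac{\sigma_i}{q_i-\zeta}$$

has $k$ simple poles and vanishes to order exactly two at infinity. It therefore has a finite zero $\zeta$. Put $w=q-\zeta\mathbf 1$ and $r_i=\sigma_i/w_i$. Then $\mathbf 1^Tr=w^Tr=0$, which means that $r\in\operatorname{Im}T$.

*Step 2: all eigenvalues but one.* For any $r$ without zero entries, let $M(r)=\operatorname{diag}(r)^{-1}T$. Its characteristic polynomial modulo $\mathcal A$ is

$$\lambda^{k-2}+\sum_{j=1}^{k-2}(-1)^jc_j\lambda^{k-2-j},\qquad c_j=\sum_{|U|=j}\frac{\det T_{UU}}{\prod_{i\in U}r_i}. \tag{7}$$

If $r\in\operatorname{Im}T$, then $\mathbf 1$ lies in both the image and the kernel of $M(r)$. The zero eigenvalue is then not semisimple, so zero is a root of (7).

We claim that, for a dense set of $r\in\operatorname{Im}T$, the other $k-3$ roots lie in an open half-plane $\mathcal H$ bounded by a line through the origin. For $k=3$ there is nothing to prove. For $k\ge4$, the rational function $c_1$ on $\operatorname{Im}T$ has a simple pole along $r_1=0$. It is thus generically nonzero, which settles $k=4$.

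For $k=5$, there is a point of $\operatorname{Im}T$ at which only $r_1$ and $r_2$ vanish. As $r$ approaches it, $r_1r_2c_2$ tends to a nonzero minor of $T$. Hence $c_2\not\equiv0$. Since $c_2$ has at most a simple pole along $r_1=0$, the nonzero rational function $c_2/c_1^2$ vanishes there and is not constant. By the open mapping theorem, it is nonreal on a dense set. On that set the two roots of $\lambda^2-c_1\lambda+c_2$ are nonzero and have a nonreal ratio, which proves the claim.

Move $r$ slightly into this dense set, keeping $w$ fixed.

*Step 3: the last eigenvalue.* Choose $\xi$ with $w^T\xi=0$ and $\mathbf 1^T\xi=1$. For small $t\in\mathbb C$, put

$$r(t)=r+t\xi,\qquad \sigma_i(t)=w_ir_i(t).$$

The left kernel of $M(r(t))$ is spanned by $r(t)$ and $\sigma(t)$. Its pairing with the basis $\mathbf 1,p$ of the right kernel is

$$\begin{bmatrix}t&r(t)^Tp\\0&\sigma(t)^Tp\end{bmatrix},$$

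where $\sigma(t)^Tp$ is close to one. For small $t\ne0$ this matrix is invertible. The zero eigenvalue of $M(r(t))$ is then semisimple, so (7) has no zero root.

The simple zero root at $t=0$ therefore continues as a nonconstant holomorphic function of $t$. By the open mapping theorem, it lies in $\mathcal H$ for some arbitrarily small $t$, while the other roots remain in $\mathcal H$. Multiply $M(r(t))$ by the unit complex number that rotates $\mathcal H$ onto the right half-plane. The result is attracting, and its readout $\sigma(t)/(\sigma(t)^Tp)$ is as close to $\sigma$ as we wish. ∎

We can now prove the main result.

**Theorem 2.** *Consider a planar shape with distinct positions, a 2-connected graph with any positive weights, and any heading. Then*

$$\lim_{\kappa\to\infty}\kappa\,\varepsilon_{\mathbb C}(\kappa)=\rho .$$

*Moreover, for each $\gamma\in(0,\rho)$, one fixed choice of complex parameters has $\varepsilon(\mu,\kappa)\ge\gamma/\kappa$ for all large $\kappa$.*

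*Proof.* By Theorem 1, it suffices to prove the second statement. The $n$ convex sets

$$\{(c,\lambda):\ \operatorname{Re}\lambda\ge0,\ |f_i-c+\lambda p_i^*|<\rho\}\subset\mathbb R^4$$

have no common point. By Helly's theorem, the same is true of those indexed by some set $C$ of $\min(n,5)$ agents.

Thus $f_C$ has distance at least $\rho$, in the maximum norm, from the convex cone $\{c\mathbf 1-\lambda p_C^*:\operatorname{Re}\lambda\ge0\}$. Separation gives $\sigma\in\mathbb C^C$ with $\|\sigma\|_1=1$ and

$$\operatorname{Re}\,\sigma^T(f_C-c\mathbf 1+\lambda p_C^*)\ge\rho\qquad\text{for all } c\in\mathbb C,\ \operatorname{Re}\lambda\ge0 .$$

This forces $\sigma^T\mathbf 1=0$, $\sigma^Tp_C^*\in[0,\infty)$ and $\operatorname{Re}\sigma^Tf_C\ge\rho$. After a small perturbation, a positive rescaling and padding with zeros, we have

$$\sigma^T\mathbf 1=0,\qquad\sigma^Tp^*=1,\qquad\operatorname{Re}\sigma^Tf>\gamma\|\sigma\|_1. \tag{8}$$

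The inequality is strict, so Lemmas 3, 5 and 6 give an attracting stress of $\mathcal G$ whose readout also satisfies (8). For this stress, (6) is multiplication by $\sigma^Tf-e\sum_i\sigma_iE_i$. By (8), this number has positive real part whenever all $|E_i|\le\gamma$. Lemma 4 finishes the proof. ∎

In particular, the limit does not depend on the heading. Among 2-connected graphs, it depends on the edges and weights only through $Lp^*$.

### D. Which speeds can be reached?

Theorem 2 is asymptotic. A design based on two agents gives an explicit margin at every speed. Since

$$\sum_{\{i,j\}\in\mathcal E}\omega_{ij}\langle f_i-f_j,z_{ij}^*\rangle=\sum_i\|f_i\|^2>0, \tag{9}$$

the pair required in the next statement always exists.

**Proposition 1.** *In setting (C), let $k,l$ be any agents with $\langle f_k-f_l,z_{kl}^*\rangle>0$. They need not be neighbors. For every $\kappa>0$,*

$$\varepsilon_{\mathbb C}(\kappa)\ge\frac{\langle f_k-f_l,z_{kl}^*\rangle}{|z_{kl}^*|\,(|\kappa e-f_k|+|\kappa e-f_l|)} .$$

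*Proof.* Let $\epsilon\ge0$ be smaller than the right-hand side, so that $\epsilon<1$. Take a nondegenerate stress and set its rows $k,l$ to zero. Scale the other rows by Lemma 2, applied to their principal submatrix, and call the result $S$.

Apply Lemma 1 modulo translations to $A_D=DS$ and $B_D=D(L+\kappa K_0)$, for $\|D-I\|\le\epsilon$. The kernel of $A_D$ is spanned by $p^*$, and the projection is $x\mapsto p^*(x_k-x_l)/z_{kl}^*$. By (5), the reduced map is $(D_lb_l-D_kb_k)/z_{kl}^*$. Its real part is at least

$$\frac{\langle f_k-f_l,z_{kl}^*\rangle}{|z_{kl}^*|^2}-\epsilon\,\frac{|b_k|+|b_l|}{|z_{kl}^*|}>0 .$$

Thus $K=K_0+(h/\kappa)S$ tolerates errors of size $\epsilon$ for large $h$. ∎

On 2-connected planar frameworks, the small-speed condition of [1] can therefore be removed by redesigning the parameters. On a tree it may be unavoidable for real and complex parameters.

**Proposition 2.** *Consider the path $1-2-3$ with $p^*=(1,0,2)\in\mathbb C^3$, $\omega_{12}=3$, $\omega_{23}=1$, $e=1$ and perfect sensors. Stabilizing real or complex parameters exist if and only if $\kappa<34/9$.*

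*Proof.* Here $f=(3,-5,2)$, and (1) forces $\mu_{12}=1$ and $\mu_{32}=1/2$. Let $A$ be the linear part of the dynamics of $(z_{12},z_{32})$. Equation (5) and the equations of the two leaves give

$$A\begin{bmatrix}1\\2\end{bmatrix}=\begin{bmatrix}-8\\-7\end{bmatrix},\qquad \begin{bmatrix}1&-1\end{bmatrix}A=\begin{bmatrix}\kappa-3&1-\kappa/2\end{bmatrix}.$$

Multiplying the Cayley–Hamilton identity by $[1\ \ {-1}]$ on the left and $[1\ \ 2]^T$ on the right yields $\det A-\operatorname{tr}A=17-9\kappa/2$. In terms of the eigenvalues,

$$(1-\lambda_1)(1-\lambda_2)=18-9\kappa/2 .$$

If $A$ is Hurwitz, both factors have real part greater than one. A real product of two such numbers exceeds one, so $\kappa<34/9$.

Conversely, the real solutions of $\mu_{21}+2\mu_{23}=-1$ give every real value of $\operatorname{tr}A$. If $\kappa<34/9$, a slightly negative trace gives a positive determinant, and $A$ is Hurwitz. ∎

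### E. Real parameters in $m$ dimensions

**Theorem 3.** *Let $\mathcal G$ be $(m+1)$-connected, with fixed positive weights. For generic $p^*$ in $\mathbb R^m$ and every heading, there are real parameters and $\gamma>0$ with $\varepsilon(\mu,\kappa)\ge\gamma/\kappa$ for all large $\kappa$. Consequently, $\varepsilon_{\mathbb R}(\kappa)=\Theta(1/\kappa)$.*

*Proof.* At $E=0$, the map (6) is $X\mapsto X(\Sigma^TLP)^T$. By Lemma 4 and continuity, it suffices to find an attracting stress for which $\Sigma^TLP$ is positive stable.

Fix a set $C$ of $m+2$ agents. The matrix $T$ of Lemma 5 has rank one and no zero diagonal entry. Its row scalings therefore give all matrices $xy^T$, for a fixed $y\neq0$ that annihilates $\mathbf 1$ and $P_C$. Choose $x_0$ with $y^Tx_0=1$, and expand

$$(LP)_C=\mathbf 1c^T+P_CN+x_0\eta^T .$$

For $x=x_0+P_C\xi$ with $\xi\in\mathbb R^m$, the stress $xy^T$ is attracting because $y^Tx=1$. Its readout satisfies $\Sigma^Tx=0$, so

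$$\Sigma^T(LP)_C=N-\xi\eta^T.$$

By the Hautus test, some $\xi$ makes this matrix positive stable unless $Nq=\lambda q$ and $\eta^Tq=0$ for some $q\in\mathbb C^m\setminus\{0\}$ with $\operatorname{Re}\lambda\le0$. In that case

$$\big((L-\lambda I)Pq\big)_C\in\operatorname{span}\{\mathbf 1\}. \tag{10}$$

We show that this does not happen for generic $P$. If $\lambda$ is not a positive eigenvalue of $L$, then $L-\lambda I$ is invertible modulo $\mathbf 1$. For each such $\lambda$ and each direction $[q]$, condition (10) thus imposes $m+1$ independent linear equations on $P\in\mathbb C^{n\times m}$. The pairs $(\lambda,[q])$ form a variety of dimension $m$. The exceptional $P$ therefore lie in an algebraic set of dimension at most $nm-1$, which generic real $P$ avoid.

Lemma 5 now transfers the design to $\mathcal G$. The upper bound is Theorem 1. ∎

### F. General matrix parameters

Theorem 1 uses the fact that the parameters commute with rotations. That hypothesis cannot be dropped.

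**Theorem 4.** *Let $m\ge2$, let $\mathcal G$ be connected, and suppose that $e$ is parallel to no $z_{ij}^*$ with $\{i,j\}\in\mathcal E$. There are fixed matrix parameters and $\epsilon_0>0$ such that $\varepsilon(\mu,\kappa)\ge\epsilon_0$ for all large $\kappa$.*

*Proof.* Let $Q=I-ee^T$. Identity (9), applied to the nonconstant configuration $(Qp_i^*)$, gives an edge $\{k,l\}$ with

$$\nu^T(f_k-f_l)>0,\qquad \nu:=Qz_{kl}^*/\|Qz_{kl}^*\|^2 .$$

Note that $\nu^Te=0$ and $\nu^Tz_{kl}^*=1$. With the projection $J=I-z_{kl}^*\nu^T$, set

$$\mu_{kl}=e\nu^T-J,\qquad\mu_{lk}=-e\nu^T .$$

Extend this edge to a spanning tree directed towards it. Each other agent $i$, with parent $j$, uses $\mu_{ij}=-W_i$, where

$$W_iz_{ij}^*=-e,\qquad W_ie=z_{ij}^*+2e,$$

and $W_i$ is the identity on the orthogonal complement of $z_{ij}^*$ and $e$. All eigenvalues of $W_i$ equal one. The remaining parameters are zero, and (1) holds.

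The linear part of (2) is $-(\kappa A_D+D\overline L)$, where $(A_Dx)_i=-\sum_j\mu_{ij}D_i(x_i-x_j)$. In the relative positions along the tree, $A_D$ is block triangular. Its diagonal blocks are the matrices $W_iD_i$ and

$$JD_k+e\nu^T(D_l-D_k).$$

The image of this last block lies in $\nu^\perp$ for every $D$. At $D=I$, the block is the identity on $\nu^\perp$. For $D$ near $I$, the map $A_D$ therefore has a simple zero eigenvalue modulo translations, and its other eigenvalues are near one.

At $D=I$, the kernel is spanned by $p^*$ and the projection is $x\mapsto p^*\,\nu^T(x_k-x_l)$. The reduced map is $\nu^T(f_k-f_l)>0$. By continuity it stays positive for $\|D-I\|\le\epsilon_0$, with some $\epsilon_0>0$. Apply Lemma 1 with $h=\kappa$. ∎

In this design, the motion term of agent $l$ is parallel to $e$ whatever the agent measures. Its direction no longer follows the orientation of the shape. The design also relies on actuation being exact in the global frame, as it is in (2).

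## VI. Worked examples

Consider an $N\times N$ square grid with $N\ge2$, spacing $\ell$ and nearest-neighbor weights $\omega$. The vectors $f_i$ vanish in the interior and have length $\omega\ell$ along the sides. At the corners they point outwards along the diagonals and have length $F=\sqrt2\,\omega\ell$. Theorem 1, and Proposition 1 for two opposite corners, give

$$\frac{F}{\sqrt{\kappa^2+F^2}}\le\varepsilon_{\mathbb C}(\kappa)\le\min\Big\{1,\frac F\kappa\Big\}$$

for every size, heading and speed. For a diagonal heading, Proposition 1 equals the upper bound, so the optimal margin is exactly $\min\{1,F/\kappa\}$.

For instance, take $\omega=1\ \mathrm{s}^{-1}$ and $\ell=1$ m, and require stability for errors up to $0.2$, a size comparable to those simulated in [1]. Complex parameters can meet this requirement at every speed up to $6.92$ m/s, and at no speed above $7.08$ m/s.

Two agents do not always give the optimum. On the complete graph with equal weights $\omega$, formula (4) gives $n\omega$ times the radius of the smallest disc containing the shape. As $\kappa\to\infty$, Proposition 1 gives only the constant $n\omega$ times half the diameter. For an equilateral triangle, Theorem 2 is better by the factor $2/\sqrt3$.

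## VII. Conclusions

With real or complex motion parameters, traveling at speed $\kappa$ while tolerating sensor errors of size $\epsilon$ requires $F\ge\epsilon\kappa$. For planar shapes with distinct positions on 2-connected graphs, complex parameters reach every speed, and (4) is the exact constant of the trade-off at high speed. General matrices avoid the trade-off for headings parallel to no edge.

Our designs are computed centrally and may need large parameters. We have not estimated the speeds from which Theorems 2–4 apply, and for real parameters we have determined the optimal order but not the constant.
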